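# Consistency of MissNODAG: A Short Proof from Complete Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for causal discovery are hard to obtain when a system has feedback loops and its measurements are missing not at random. Sethuraman, Nabi and Fekri (2026) give such a guarantee for the MissNODAG score, using an odds-ratio identification formula, the continuity of that formula, and a divergence bound for complete data. We give a short proof that needs none of these. The complete cases keep the structural equations of a near-optimal sequence of models bounded, so the sequence has a limit. An induction on the number of missing entries shows that this limit has the true full law. We prove the theorem with faithfulness and Markov equivalence understood as in the original proof, and show by example that two other readings of the statement are false.

## 1 Introduction

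Score-based causal discovery selects a graph by maximizing a penalized likelihood. The basic question about such a score is whether its population maximizers are Markov equivalent to the graph that generated the data.

For acyclic graphs and complete interventional data, Brouillard et al. (2020) answer this by writing score differences as Kullback–Leibler divergences and taking the penalty small. Sethuraman and Fekri (2025) adapt the argument to cyclic graphs, and later work follows the same outline for measurement noise (Sethuraman and Fekri, 2026) and soft interventions (Turkoglu et al., 2026). A second line of work studies conditions on the sparse competitors of the true graph (Raskutti and Uhler, 2018; Park and Raskutti, 2016). For linear Gaussian cyclic models, Ghassami et al. (2020) and Khorasani et al. (2026) obtain consistency up to quasi-equivalence. The latter first show that an optimal graph fits the data and then treat identification separately, as we do.

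With incomplete data, one must also recover the full law from the observed law. This is possible when each variable is independent of its own missingness indicator given everything else (Shpitser, 2016; Sadinle and Reiter, 2017; Malinsky et al., 2022). Nabi et al. (2020) derive this property from a graphical condition and identify the full law by an odds-ratio factorization.

Theorem 2 of Sethuraman, Nabi and Fekri (2026), henceforth SNF, treats cycles and missingness together. Their proof, the only one we know, carries a divergence bound of Sethuraman and Fekri (2025) through the identification map of Nabi et al. (2020). This requires the map to be continuous, which fails in general (Section 4).

**Contributions.** We replace that chain of results by two elementary lemmas. We take the limit in the structural equations *before* identifying anything, so we need only uniqueness of the full law, with no formula for it and no continuity. Apart from textbook analysis, the proof cites only the global Markov property for cyclic models. We keep the small-penalty step of Brouillard et al. (2020). The uniqueness statement is known, and our induction is a formula-free version of the recursion of Sadinle and Reiter (2017). Compactness arguments for likelihoods go back to Wald (1949). The step we add is to obtain compactness from the complete cases.

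Section 2 fixes the model, and Section 3 states the theorem and outlines the argument. Section 4 gives the examples, and Section 5 discusses scope. The proofs are in the appendix.

## 2 Problem Setup

Appendix A collects the notation. Densities that agree almost everywhere are identified.

**Structural Causal Model.** Let $X=(X_1,\dots,X_K)$ be the nodes of a directed graph, which may have cycles but has no self-loops. A map $F=(f_1,\dots,f_K)$ *respects* the graph if each $f_k$ depends only on the parents of $X_k$.

There are finitely many experiments $m$, with target sets $I_m\subseteq\{1,\dots,K\}$. An empty target set means passive observation. In experiment $m$,

$$X=\mathbf D_m\big(F(X)+\sigma\odot Z\big)+\Xi_m. \tag{1}$$

Here $Z$ is standard Gaussian, $\sigma\in(0,\infty)^K$, and $\mathbf D_m$ sets the coordinates in $I_m$ to zero. The vector $\Xi_m$ of assigned values is independent of $Z$, vanishes outside $I_m$, and has a known positive density on $\mathbb R^{I_m}$.

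MissNODAG makes $F$ contractive by spectral normalization, which enforces a fixed Lipschitz constant (Behrmann et al., 2019; Sethuraman et al., 2023). Accordingly, every $F$ is $L$-Lipschitz in the Euclidean norm, for a fixed $L\in(0,1)$. By Banach's fixed point theorem, $\mathrm{id}-\mathbf D_mF$ is a bi-Lipschitz bijection. Both it and its inverse preserve null sets, so $X$ has a positive density.

**Missing Data Model.** Let $R_k=1$ if $X_k$ is recorded and $R_k=0$ otherwise. An *m-graph* $\mathcal G$ adds the nodes $R_k$ to the graph on $X$. It has no edge from $R$ to $X$ and no directed cycle within $R$. A missingness mechanism *factorizes along* $\mathcal G$ if it is a product of conditional probabilities

$$\pi(r\mid x)=\prod_{k=1}^K\pi_k\big(r_k\mid \mathrm{pa}_{\mathcal G}(R_k)\big). \tag{2}$$

In MissNODAG, $\pi_k(0\mid\cdot)$ is the expit of an affine function of the parents, where $\mathrm{expit}(u)=1/(1+e^{-u})$.

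**Assumption 1.** No m-graph under consideration contains a self-censoring edge $X_k\to R_k$ or a colluder $X_k\to R_j\leftarrow R_k$.

We call these graphs *admissible*. For a pattern $r$, let $\Gamma$ and $\Omega$ index its recorded and missing entries. A *full law* $q(x,r)=q(x)\pi(r\mid x)$ has the *observed law*

$$q_{\rm obs}(x_\Gamma,r)=\int q(x,r)\,dx_\Omega .$$

## 3 The Consistency Theorem

For each admissible $\mathcal G$, let $\Theta_{\mathcal G}$ be any nonempty set of triples $(F,\sigma,\pi)$ in which $F$ is $L$-Lipschitz and respects $\mathcal G$, and $\pi$ is an expit mechanism on $\mathcal G$. The masked contractive networks of SNF are one such choice. Write $q_\theta^{(m)}$ for the full law that $\theta$ generates in experiment $m$, and $p=(p^{(m)})_m$ for the true full laws.

### 3.1 Score Function

With $|\mathcal G|$ the number of edges, the population score is

$$\mathcal S(\mathcal G)=\sup_{\theta\in\Theta_{\mathcal G}}\sum_m \mathbb E_{p^{(m)}_{\rm obs}}\log q^{(m)}_{\theta,\rm obs}-\lambda|\mathcal G|. \tag{3}$$

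Let $\mathcal M_{\mathcal I}(\mathcal G)$ be the set of families of full laws generated by (1) and (2), where $F$ is any $L$-Lipschitz map respecting $\mathcal G$ and $\pi$ is any positive mechanism factorizing along $\mathcal G$. This is a subset of the class of the same name in SNF, whose definition requires only that $\mathrm{id}-F$ be invertible.

The augmented graph $\mathcal G^{\mathcal I}$ has an extra context node for each intervention (Appendix B.2). We call $p$ *faithful* to $\mathcal G$ if every conditional independence among the variables, indicators and contexts is a $\sigma$-separation of $\mathcal G^{\mathcal I}$. Two graphs are *$\mathcal I$-Markov equivalent*, written $\equiv_{\mathcal I}$, if their augmented graphs have the same $\sigma$-separations.

**Theorem 2.** *Let the true m-graph $\mathcal G^*$ be admissible, and assume:*

- *(a) Sufficient capacity: some $\theta\in\Theta_{\mathcal G^*}$ generates $p$.*
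- *(b) Finite entropy: $\log p^{(m)}_{\rm obs}$ is integrable under $p^{(m)}_{\rm obs}$ for every $m$.*

*Then, for all sufficiently small $\lambda>0$, every maximizer $\hat{\mathcal G}$ of (3) over the admissible graphs satisfies*

$$p\in\mathcal M_{\mathcal I}(\hat{\mathcal G})\qquad\text{and}\qquad|\hat{\mathcal G}|\le|\mathcal G^*|. \tag{4}$$

*Moreover, $\hat{\mathcal G}\equiv_{\mathcal I}\mathcal G^*$ under the further assumption:*

- *(c) $\mathcal I$-$\sigma$-faithfulness: $p$ is faithful to every admissible $\mathcal G$ with $p\in\mathcal M_{\mathcal I}(\mathcal G)$ and $|\mathcal G|\le|\mathcal G^*|$.*

The proof is in Appendix B. The statement compares with that of SNF as follows.

**Faithfulness.** SNF display this assumption for a generic graph. In case (C2) of their proof they apply it to an arbitrary candidate whose model contains $p$. Condition (c) asks for less, because it exempts graphs denser than $\mathcal G^*$. Their informal description mentions only the true graph, but under that reading the theorem is false.

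**Equivalence.** The proof in SNF compares $\sigma$-separations and concludes with membership in the general directed Markov equivalence class, which is our $\equiv_{\mathcal I}$. Their formal definition asks for equal sets of densities, and their proof treats the two notions as the same. They differ for additive noise models, and with equality of density sets the theorem is false.

**Entropy and positivity.** SNF state finite entropy for the complete data and use it to assert that the score is finite. Under (a), condition (b) says exactly that $\mathcal S(\mathcal G^*)$ is finite. Positivity of $p$ follows from (a).

### 3.2 The Overall Argument

For small $\lambda$, a maximizing graph must approximate the observed laws arbitrarily well. In particular it must approximate the law of the complete cases, which gives mass to every ball. Hence neither the noise scales nor the values $F(0)$ can diverge, and a subsequence of the models converges to one that reproduces the observed laws exactly (Lemma B.2).

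By Assumption 1, no factor in (2) involves both $x_k$ and $r_k$. This forces the limit to reproduce the full laws as well (Lemma B.1), which gives (4). Under (c), the separations of both $\hat{\mathcal G}$ and $\mathcal G^*$ are then exactly the independences of $p$.

## 4 Examples

The examples are not used in the proof of Theorem 2. Each has a single, observational experiment. In the first two, $t>0$ is small and the model contains all linear maps of norm at most $L$ that respect the graph, all noise scales, and all expit mechanisms. Appendix C verifies them.

**Faithfulness to the true graph alone.** Let the $R_k$ be independent fair coins, independent of $X$, and let

$$X_1=Z_1,\quad X_2=tX_1+tX_4+Z_2,\quad X_3=tX_2+Z_3,\quad X_4=tX_3+Z_4. \tag{5}$$

The same law is generated by, and is faithful to, the acyclic graph $\mathcal G^*$ with edges $1\to2$, $1\to4$, $2\to4$, $2\to3$, $4\to3$. Every graph equivalent to $\mathcal G^*$ has at least five edges, whereas (5) fits exactly with four. So for every $\lambda>0$, no maximizer is equivalent to $\mathcal G^*$.

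**Equality of sets of densities.** Let $\mathcal G^*$ be $R_2\leftarrow X_1\to X_2\to R_1$, with $X_1=Z_1$, $X_2=tX_1+Z_2$, and

$$\pi_1(0\mid x)=\mathrm{expit}(x_2),\qquad \pi_2(0\mid x)=\mathrm{expit}(x_1).$$

This law is faithful to every admissible graph whose model contains it. Reversing $X_1\to X_2$ gives a graph $\mathcal G'$ that also fits exactly, and no sparser graph does. Thus if any graph with the same set of densities as $\mathcal G^*$ is a maximizer, so is $\mathcal G'$. Yet $\mathcal M_{\mathcal I}(\mathcal G')\ne\mathcal M_{\mathcal I}(\mathcal G^*)$.

**Continuity of identification.** On the same four-node graph, give $X$ the law $\frac12\mathcal N(0,\mathbf I)+\frac12\mathcal N((n^2,n^2),\mathbf I)$, and set

$$\pi_1(0\mid x)=\mathrm{expit}(x_2/n),\qquad \pi_2(0\mid x)=\mathrm{expit}(x_1/n).$$

As $n\to\infty$, the distant component becomes entirely missing. The observed laws converge in total variation to that of the following model: $X\sim\mathcal N(0,\mathbf I)$ is independent of $R$, the pattern $00$ has probability $5/8$, and each other pattern has probability $1/8$. This model is positive, and its graph $R_1\to R_2$ is admissible.

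The full laws do not converge to it. Also, $R_1$ and $R_2$ are independent given $X$ for every $n$, but not in the limiting model. So admissibility and positivity do not make identification continuous. Lemma B.2 uses the structural equations to rule out this escape of mass.

## 5 Discussion

Consistency of the MissNODAG score follows from compactness of the structural equations and uniqueness of the full law. Conclusion (4) needs no faithfulness: every maximizer represents the true full laws with no more edges than the true graph.

The result has two limitations. First, condition (c) is strong, because it concerns competitors of the true graph. The first example shows that faithfulness to the true graph cannot replace it. Second, Lemma B.2 uses the common contraction constant $L$. If the supremum in (3) is attained, neither that lemma nor a common constant is needed. We make no claim for classes whose Lipschitz constants approach one and whose supremum is not attained.

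Two questions remain: (1) which families of interventions make faithfulness to the true graph sufficient; and (2) whether the compactness step can be made quantitative.

## References

- J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud and J.-H. Jacobsen. Invertible residual networks. *ICML*, 2019.
- S. Bongers, P. Forré, J. Peters and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49:2885–2915, 2021.
- P. Brouillard, S. Lachapelle, A. Lacoste, S. Lacoste-Julien and A. Drouin. Differentiable causal discovery from interventional data. *NeurIPS*, 2020.
- P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.
- A. Ghassami, A. Yang, N. Kiyavash and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.
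- S. Khorasani, A. Najar, S. Salehkaleybar and N. Kiyavash. Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618, 2026.
- D. Malinsky, I. Shpitser and E. J. Tchetgen Tchetgen. Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. *JASA*, 2022.
- J. M. Mooij and T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*, 2020.
- J. M. Mooij, S. Magliacane and T. Claassen. Joint causal inference from multiple contexts. *JMLR*, 2020.
- R. Nabi, R. Bhattacharya and I. Shpitser. Full law identification in graphical models of missing data: completeness results. *ICML*, 2020.
- G. Park and G. Raskutti. Identifiability assumptions and algorithm for directed graphical models with feedback. arXiv:1602.04418, 2016.
- G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 2018.
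- M. Sadinle and J. P. Reiter. Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika*, 2017.
- M. G. Sethuraman and F. Fekri. Differentiable cyclic causal discovery under unmeasured confounders. *NeurIPS*, 2025.
- M. G. Sethuraman and F. Fekri. RECLAIM: Cyclic causal discovery amid measurement noise. arXiv:2603.20585, 2026.
- M. G. Sethuraman, R. Lopez, R. Mohan, F. Fekri, T. Biancalani and J.-C. Hütter. NODAGS-Flow: Nonlinear cyclic causal structure learning. *AISTATS*, 2023.
- M. G. Sethuraman, R. Nabi and F. Fekri. MissNODAG: Differentiable learning of cyclic causal graphs from incomplete data. *TMLR*, 2026. arXiv:2410.18918.
- I. Shpitser. Consistent estimation of functions of data missing non-monotonically and not at random. *NeurIPS*, 2016.
- A. Turkoglu, M. G. Sethuraman and F. Fekri. SCOUT: Cyclic causal discovery under soft interventions with unknown targets. arXiv:2605.16620, 2026.
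- T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
- A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 1949.

# Appendix

Appendix A lists the notation, and Appendix B proves Theorem 2. Appendix C verifies the examples and checks that two differences of convention do not matter.

## A Glossary

| Symbol | Meaning |
|---|---|
| $F,\ \sigma,\ \pi$ | Structural map, noise scales, missingness mechanism |
| $\Gamma,\ \Omega$ | Recorded and missing indices of a pattern |
| $\mathbf 1$ | The pattern with nothing missing |
| $x_{-k},\ r_{-k}$ | Vectors with coordinate $k$ removed |
| $p^{(m)},\ p^{(m)}_{\rm obs}$ | True full and observed laws in experiment $m$ |
| $\mathcal G^{\mathcal I}$ | The m-graph with context nodes added |
| $\eta(\mathcal G)$ | Divergence of the model from the observed laws, defined in (6) |

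## B Theory

### B.1 Background

Let $A,B,D$ be disjoint sets of nodes. A path from $A$ to $B$ is *$\sigma$-blocked* by $D$ if it contains either

1. a collider that is neither in $D$ nor an ancestor of $D$, or
2. a non-collider in $D$ that points, along the path, to a node outside its strongly connected component.

The sets $A$ and $B$ are *$\sigma$-separated* by $D$ if every such path is blocked. Deleting edges preserves $\sigma$-separations.

**Global Markov property** (Forré and Mooij, 2017; Bongers et al., 2021, Theorem A.21). *If a structural causal model is uniquely solvable with respect to each strongly connected component of its graph, then every $\sigma$-separation of that graph is a conditional independence of its solution.*

### B.2 Joint causal modeling under interventions

Following Mooij et al. (2020), draw the experiment at random with fixed positive probabilities. For each nonempty $I_m$, let $C_m=\Xi_m$ if experiment $m$ is drawn, and $C_m=\emptyset$ otherwise. The family $p$ determines the joint law of $(X,R,C)$. The graph $\mathcal G^{\mathcal I}$ adds the edges $C_m\to X_k$ for $k\in I_m$. The experiments are mutually exclusive, so the contexts are dependent, and we join them by bidirected edges. SNF omit these edges, and Appendix C.3 covers that convention too.

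If $p\in\mathcal M_{\mathcal I}(\mathcal G)$, the joint law solves a structural causal model whose graph is contained in $\mathcal G^{\mathcal I}$. Its cycles lie within $X$. On each such component, with the other variables fixed, the equations form a contraction and have a unique solution. Hence every $\sigma$-separation of $\mathcal G^{\mathcal I}$ is a conditional independence of $p$.

### B.3 Uniqueness of the full law

**Lemma B.1.** *Let $p$ and $q$ be two full laws whose mechanisms factorize along admissible graphs, not necessarily the same one. If $p>0$ and $q_{\rm obs}=p_{\rm obs}$, then $q=p$.*

*Proof.* All identities below hold almost everywhere. Put $\rho=q/p$. By Assumption 1, no factor of either law involves both $x_k$ and $r_k$. Collecting the factors that involve $r_k$ gives, for each $k$,

$$\rho(x,r)=a_k(x_{-k},r)\,b_k(x,r_{-k}),$$

with $a_k$ and $b_k$ finite and nonnegative.

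We show that $\rho(\cdot,r)=1$ by induction on the number of missing entries. For $r=\mathbf 1$ this is part of the hypothesis. Otherwise take $k\in\Omega$, and let $r'$ be $r$ with its $k$th entry changed to $1$. By induction, $a_k(x_{-k},r')\,b_k(x,r_{-k})=1$. Therefore

$$\rho(x,r)=\frac{a_k(x_{-k},r)}{a_k(x_{-k},r')},$$

which does not depend on $x_k$. This holds for every $k\in\Omega$, so by Fubini's theorem $\rho(x,r)=c(x_\Gamma)$ for some function $c$. Integrating out $x_\Omega$ gives $q_{\rm obs}(x_\Gamma,r)=c(x_\Gamma)\,p_{\rm obs}(x_\Gamma,r)$. Hence $c=1$. ∎

### B.4 Existence of a limiting model

Define

$$\eta(\mathcal G)=\inf_{\theta\in\Theta_{\mathcal G}}\sum_m D_{KL}\big(p^{(m)}_{\rm obs}\,\big\|\,q^{(m)}_{\theta,\rm obs}\big)\in[0,\infty]. \tag{6}$$

**Lemma B.2.** *Suppose that every $p^{(m)}$ is positive and that $\eta(\mathcal G)=0$. Then there are an $L$-Lipschitz $F$ respecting $\mathcal G$, a vector $\sigma\in(0,\infty)^K$, and a mechanism $\pi$ factorizing along $\mathcal G$, possibly with zeros, that generate the observed law $p^{(m)}_{\rm obs}$ in every experiment.*

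*Proof.* Choose $(F_n,\sigma_n,\pi_n)$ along which the sum in (6) tends to zero. By Pinsker's inequality, the observed laws converge to $p^{(m)}_{\rm obs}$ in total variation. In experiment $m$, let $X^n$ solve (1) for the $n$th model, using the same $Z$ and $\Xi_m$ for all $n$. Let $R^n$ be its indicators. Complete cases are fully recorded, so every closed ball $B$ of positive radius satisfies

$$\liminf_n P(X^n\in B)\ \ge\ \lim_n P(X^n\in B,\,R^n=\mathbf 1)=\int_B p^{(m)}(x,\mathbf 1)\,dx>0. \tag{7}$$

*The structural equations converge.* Fix $k$. If $k$ is a target in every experiment, reset $f_{n,k}=0$ and $\sigma_{n,k}=1$. This changes no law and keeps $F_n$ $L$-Lipschitz. Otherwise work in an experiment with $k\notin I_m$. When $\|X^n\|\le1$, equation (1) gives

$$|f_{n,k}(0)+\sigma_{n,k}Z_k|=|X^n_k-f_{n,k}(X^n)+f_{n,k}(0)|\le2 .$$

By (7), the Gaussian law $\mathcal N(f_{n,k}(0),\sigma_{n,k}^2)$ therefore gives $[-2,2]$ mass at least some $c>0$ for all large $n$. Bounding its density gives $\sigma_{n,k}\le 4/(c\sqrt{2\pi})$. Chebyshev's inequality then gives $|f_{n,k}(0)|\le2+\sigma_{n,k}/\sqrt c$.

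By the Arzelà–Ascoli theorem, we may pass to a subsequence with $F_n\to F$ pointwise and $\sigma_n\to\sigma\in[0,\infty)^K$. The limit $F$ is $L$-Lipschitz and respects $\mathcal G$. Let $X$ solve (1) for $(F,\sigma)$. Subtracting the equations for $X^n$ and $X$ gives, in every experiment,

$$(1-L)\|X^n-X\|\le\|F_n(X)-F(X)\|+\|(\sigma_n-\sigma)\odot Z\|\longrightarrow0 .$$

*The noise does not degenerate.* Suppose $\sigma_k=0$. In an experiment with $k\notin I_m$, the vector $X$ then lies in the closed set $\{x:x_k=f_k(x)\}$. Since $f_k$ does not depend on $x_k$, this set misses some closed ball $B$ of positive radius. So $P(X^n\in B)\to0$, contradicting (7). Thus every $\sigma_k$ is positive, and $X$ has a density in every experiment.

*The mechanisms converge.* For each $k$ and each value of the indicator parents of $R_k$, write

$$\pi_{n,k}(0\mid\cdot)=\mathrm{expit}\big(t_nu_n(x)\big).$$

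Here $t_n\ge0$, and $u_n$ is an affine function of the $X$-parents whose coefficient vector, including the intercept, has norm one. Pass to a subsequence along which $u_n\to u$ and $t_n\to t\in[0,\infty]$ in each of these finitely many cases. Set $\pi_k(0\mid\cdot)=\mathrm{expit}(t\,u(x))$, with $\mathrm{expit}(\infty)=1$, $\mathrm{expit}(-\infty)=0$ and $\infty\cdot0=0$. The resulting $\pi$ factorizes along $\mathcal G$. Each $u$ is a nonzero affine function and $X$ has a density, so $u(X)\ne0$ almost surely. Hence $\pi_n(r\mid X^n)\to\pi(r\mid X)$ almost surely.

For every pattern $r$ and bounded continuous $g$, dominated convergence now gives

$$\mathbb E\big[g(X_\Gamma)\pi(r\mid X)\big]=\lim_n\mathbb E\big[g(X^n_\Gamma)\pi_n(r\mid X^n)\big]=\int g(x_\Gamma)\,p^{(m)}_{\rm obs}(x_\Gamma,r)\,dx_\Gamma .$$

So $(F,\sigma,\pi)$ generates $p^{(m)}_{\rm obs}$. ∎

### B.5 Proof of Theorem 2

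By (b), the constant $H=\sum_m\mathbb E_{p^{(m)}_{\rm obs}}\log p^{(m)}_{\rm obs}$ is finite, and

$$\mathcal S(\mathcal G)=H-\eta(\mathcal G)-\lambda|\mathcal G|.$$

By (a), $\eta(\mathcal G^*)=0$ and every $p^{(m)}$ is positive. Let $\delta$ be the least positive value of $\eta$ on the finitely many admissible graphs, with $\delta=\infty$ if there is none. Take any $\lambda>0$ with $\lambda|\mathcal G^*|<\delta$. The inequality $\mathcal S(\hat{\mathcal G})\ge\mathcal S(\mathcal G^*)$ gives

$$\eta(\hat{\mathcal G})+\lambda|\hat{\mathcal G}|\le\lambda|\mathcal G^*|<\delta .$$

Hence $\eta(\hat{\mathcal G})=0$ and $|\hat{\mathcal G}|\le|\mathcal G^*|$.

Lemma B.2 provides a model on $\hat{\mathcal G}$ with the true observed laws. By Lemma B.1, applied in each experiment, it has the true full laws. In particular its mechanism is positive, so $p\in\mathcal M_{\mathcal I}(\hat{\mathcal G})$. This proves (4).

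For both $\hat{\mathcal G}$ and $\mathcal G^*$, every $\sigma$-separation of the augmented graph is an independence of $p$ by Appendix B.2, and (c) gives the converse. The two augmented graphs therefore have the same $\sigma$-separations. ∎

## C Additional Details

This appendix uses two published facts.

- **Acyclification** (Mooij and Claassen, 2020, Proposition 2). In a directed graph, replace each strongly connected component by a complete acyclic graph, and copy each edge entering the component to all its nodes. The $d$-separations of the result are the $\sigma$-separations of the original.
- **Equivalence of acyclic graphs** (Verma and Pearl, 1990). Two directed acyclic graphs have the same $d$-separations exactly when they have the same adjacencies and unshielded colliders.

### C.1 Faithfulness to the true graph alone

The precision matrix $\Lambda$ of (5) has diagonal entries $1+t^2$, and

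$$\Lambda_{12}=\Lambda_{23}=\Lambda_{24}=\Lambda_{34}=-t,\qquad\Lambda_{14}=t^2,\qquad\Lambda_{13}=0 .$$

Conditional covariances are found by inverting principal submatrices of $\Lambda$. For the pairs $12$, $23$, $24$ and $34$ they equal $t+O(t^2)$, whatever the conditioning set. For the other two pairs, the leading terms are as follows, where $j$ is the index outside the pair and different from $2$.

| Pair | Given $\emptyset$ | Given $X_2$ | Given $X_j$ | Given $X_2,X_j$ |
|---|---|---|---|---|
| $14$ | $t^3$ | $-t^2$ | $-t^4$ | $-t^2$ |
| $13$ | $t^2$ | $-t^3$ | $t^2$ | exactly $0$ |

So for small $t$ the only independence within $X$ is $X_1\perp X_3\mid X_2,X_4$, and the law is faithful to $\mathcal G^*$. Successive regression in the order $1,2,4,3$ represents it on $\mathcal G^*$ with coefficients $O(t)$, which gives (a). Condition (b) holds because the law is Gaussian.

Suppose that a graph with at most four edges were equivalent to $\mathcal G^*$. Its acyclification would have exactly five adjacencies, all within $X$. The graph would then be connected on $X$ and have exactly one cycle, which is directed.

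- A cycle of length four gives six adjacencies.
- A cycle of length three gives four or six.
- A cycle of length two gives five only if both remaining nodes point into it. Those nodes are then separated by the empty set, which holds for no pair of $X$-nodes in $\mathcal G^*$.

Each case is a contradiction.

### C.2 Equality of sets of densities

The density of the chain $(1-R_2,X_1,X_2,1-R_1)$ is a product of positive univariate factors and kernels $e^{cuv}$, with $c>0$, between neighbours. The ordered $2\times2$ minors of these kernels are strictly positive. By the Cauchy–Binet formula, this remains true when intermediate variables are integrated out. So two variables are dependent unless a variable between them is conditioned on, and the law is faithful to $\mathcal G^*$.

By the Markov property, any admissible graph whose model contains this law has the edges $X_1\to R_2$ and $X_2\to R_1$, and an edge between $X_1$ and $X_2$. Assumption 1 forbids any further edge into $R$. The only possibilities are $\mathcal G^*$, $\mathcal G'$ and their union. By acyclification, all three have the same $\sigma$-separations. Regressing $X_1$ on $X_2$ shows that $\mathcal G'$ fits exactly.

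Under every law in $\mathcal M_{\mathcal I}(\mathcal G')$, the variable $X_2$ is Gaussian. However, $\mathcal M_{\mathcal I}(\mathcal G^*)$ allows $X_2=t\tanh Z_1+Z_2$. If this were Gaussian, dividing characteristic functions would show that the bounded, nonconstant variable $t\tanh Z_1$ is Gaussian. Hence the two sets differ. The same argument applies to the larger classes defined in SNF.

### C.3 Conventions for the context variables

**The joint score.** The appendix of SNF writes the score as an expectation under the joint law. This weights the experiments and includes the contexts in the data. That score is again a constant minus a divergence gap minus $\lambda|\mathcal G|$. Its gap vanishes at $\mathcal G^*$, and by the data processing inequality a vanishing gap implies $\eta(\mathcal G)=0$. Appendix B.5 therefore applies to it.

**Edges between contexts.** Suppose faithfulness and equivalence are defined without the bidirected edges. Call a triple $(A,B,D)$ *anchored* if every context lies in $B\cup D$. On a path from $A$, the first context reached either lies in $B$ or blocks the path. So separation of an anchored triple does not depend on the edges between contexts. Appendix B.5 then shows that the two augmented graphs agree on anchored triples.

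Acyclify both graphs, so that the contexts are roots. Let $u,v$ be nonadjacent in one acyclification and not both contexts. Choose a topological order of it that begins with the contexts, and suppose $v$ comes after $u$. The set $D$ of predecessors of $v$ other than $u$ separates $v$ from $u$. This triple is anchored, so $D$ separates them in the other graph too.

It follows that the adjacencies agree. In either graph, a common neighbour of $u$ and $v$ is a collider between them exactly when it lies outside $D$. A common neighbour of two contexts is always a collider. So the unshielded colliders agree as well, and the two graphs have the same separations.
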